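# Directed Cycles with Congestion Two: Integrality Gap, Approximation, and Feedback Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider packings of directed cycles in which each vertex may be used twice. We give a randomized polynomial-time algorithm that finds, in any digraph on $n$ vertices, such a packing within a factor $\log^{O(1)}n$ of the fractional optimum. Consequently, directed cycle packing with vertex or arc capacities (and repetition of cycles allowed) has a polylogarithmic integrality gap and a polylogarithmic approximation whenever every capacity is at least two. The ratio obtained by Salavatipour and Verstraete, for arbitrary capacities, is $O(\sqrt n)$. We also prove that a digraph with no $k$ cycles of congestion two has a feedback vertex set of size $O(k\log^{O(1)}k)$, improving the bound $O(k^6)$ of Masařík et al. The case of unit capacities remains open.

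## 1 Introduction

In the directed problem $\mathrm{VDC}_c$, every vertex $v$ of a digraph $D$ has an integer capacity $c_v$. We want as many directed cycles as possible, with repetition allowed, such that at most $c_v$ of them pass through each $v$. The problem $\mathrm{EDC}_c$ has capacities on the arcs instead. Unit capacities give the vertex-disjoint and edge-disjoint cycle problems VDC and EDC.

Let $\nu^*(D)$ be the optimum of the standard linear relaxation of VDC. A family of cycles has *congestion two* if no vertex lies on more than two of its members, and $\nu_2(D)$ is the largest size of such a family. Thus $\nu_2\le2\nu^*$. We write $\tau(D)$ for the minimum size of a feedback vertex set.

**Known results:** Krivelevich, Nutov and Yuster [10] gave an $O(\sqrt n)$-approximation for directed EDC and conjectured an integrality gap of the same order. Salavatipour and Verstraete [17] obtained the ratio $O(\sqrt n)$ for $\mathrm{VDC}_c$. For unit capacities they proved a gap of $\Omega(\log n/\log\log n)$ and quasi-NP-hardness within $\log^{1-\epsilon}n$. Even when all capacities equal two, the published ratios that we know of are polynomial in $n$.

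**Related results:** Seymour [18] proved that $\tau=O(\nu^*\log\nu^*\log\log\nu^*)$, and Even et al. [5] find such a feedback set in polynomial time. The same bound holds for arcs. Reed, Robertson, Seymour and Thomas [16] bounded $\tau$ in terms of the number of disjoint cycles, and a recent preprint [1] gives a polynomial bound of very large degree. Masařík et al. [13] proved that $\tau=O(\nu_2^6)$, with exponents 5 and 4 for congestion three and four. For undirected edge-disjoint paths, Chuzhoy and Li [4] showed that congestion two suffices for a polylogarithmic approximation.

Our main result, Theorem 1, says that congestion two also suffices for cycles in arbitrary digraphs. Theorem 4 gives the corresponding bound on $\tau$, which is independent of $n$. That bound is optimal up to the power of the logarithm, because $\tau$ can be $\Omega(\nu^*\log\nu^*)$ [18].

The proof has two main steps. Section 3 rounds a fractional packing to an Eulerian digraph of congestion two, retaining only its *undirected* connectivity. Section 4 splits off all but a nearly linear number of the vertices of this digraph while retaining that connectivity. What remains has many short cycles.

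Several ideas come from earlier work. Lemma 1 is a well-linked decomposition in the style of [3]. Rao and Zhou [15] used sampling under polylogarithmic connectivity for routing. The entropy potential comes from the cut-matching analysis in [8]. Working in a topological order after deleting a feedback set appears in [16, 1].

**Remark:** For VDC and EDC, our algorithm returns a polylogarithmic fraction of the optimum number of cycles, but it may use a vertex or an arc twice. We claim no new ratio for disjoint cycles.

We write $x\lesssim y$ for $x\le y\log^{O(1)}n$, and we assume that $n$ is large. Connectivity and components refer to the underlying undirected graph. For a vertex set $X$, let $d^+(X)$ and $d^-(X)$ count the leaving and entering arcs with multiplicity, and let $d=d^++d^-$. A *colouring* makes each vertex red or blue, and its *cost* is the number of bichromatic arcs. An Eulerian digraph has equal in-degree and out-degree at every vertex. It may be disconnected and may have loops and parallel arcs.

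## 2 Approximation Algorithms

**Theorem 1.** *There is a randomized polynomial-time algorithm that, with high probability, finds $\nu^*(D)/\log^{O(1)}n$ cycles of congestion two in any $n$-vertex digraph $D$.*

**Corollary 1.** *Suppose that all capacities are at least two and that cycles may be repeated. Then directed $\mathrm{VDC}_c$ and $\mathrm{EDC}_c$ have integrality gap $\log^{O(1)}n$ and randomized $\log^{O(1)}n$-approximation algorithms.*

*Proof.* Taking the line digraph reduces arc capacities to vertex capacities. Compute an optimal fractional solution supported on at most $n$ cycles. If its integer parts account for half its value, return them. Otherwise its value is less than $2n$. Replace each $v$ by $\min\{\lfloor c_v/2\rfloor,2n\}$ twins. In the new digraph $\nu^*$ is at least a third of the original value, and a packing of congestion two projects to a feasible one. Apply Theorem 1. □

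To prove Theorem 1, replace each vertex by an arc in the usual way. Every vertex of $D$ now has a unique entering arc or a unique leaving arc. Hence an Eulerian digraph that uses each arc of $D$ at most $j$ times has in-degrees at most $j$.

Fix $N=\Theta(\log n)$, $\phi=\Theta(1/\log^2n)$, and a sufficiently large power $\sigma$ of $\log n$. No other parameter will depend on $\sigma$.

A *system* is a family $\mathcal C$ of $k$ cycles with the following properties. Each cycle has a chosen *base* vertex, and each vertex lies on at most $N$ cycles. The union $G$ of the cycles, taken with multiplicities, is connected. Finally, if $\mu(X)$ counts the cycles based in $X$, then:

- **(S1)** $d(X)\ge\phi\min\{\mu(X),k-\mu(X)\}$ for every $X\subseteq V(G)$;
- **(S2)** every cycle of $\mathcal C$ meets more than $\sigma$ others.

**Lemma 1.** *Given $K\le n$ cycles that use each vertex at most $N$ times, we can find in polynomial time $r$ vertex-disjoint cycles, and vertex-disjoint systems of sizes $k_1,k_2,\dots$, such that $(\sigma+1)r+\sum k_i\ge K/2$.*

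*Proof.* Choose the bases arbitrarily and repeat two operations.

1. If a cycle meets at most $\sigma$ others, output it, and delete it and all the cycles it meets.
2. If we find a cut in a component of the union whose size is at most $1/(2\log_2K)$ times the number of bases on its lighter side, delete the cycles crossing it.

The $O(\log n)$-approximation for sparsest cut [11] either finds such a cut or certifies (S1). Charge the deletions of the second operation to the cycles based on the lighter side. A cycle is charged at most $\log_2K$ times, so this operation deletes at most $K/2$ cycles in total. The final components are systems. □

The next two theorems are proved in Sections 3 and 4. Given $k$ marks placed on vertices, call a colouring *balanced* if each colour receives at least $k/3$ marks.

**Theorem 2.** *Given a system of $k$ cycles, we can find one of the following in polynomial time, with high probability:*

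1. *$\gtrsim k$ vertex-disjoint cycles;*
2. *an Eulerian digraph $J$ using each arc of $D$ at most twice, with $k$ marks on its vertices and at most $N$ on each, such that every balanced colouring of $J$ has cost $\gtrsim k$.*

To *split off* a vertex is to pair its entering arcs with its leaving arcs, replace each pair by a single arc, and delete the vertex.

**Theorem 3.** *Let $J$ be an Eulerian digraph with at most $n$ vertices and in-degrees at most two. Let $T$ be a feedback vertex set of $J$, and let $0<\epsilon<1$. In time polynomial in $n$ and $1/\epsilon$, we can split off vertices outside $T$ to obtain a digraph $H$ with at most $(\log n/\epsilon)^{O(1)}|T|$ vertices and the following property. For each colouring of $H$ of cost $c$, some colouring of $J$ agrees with it on $T$ and has cost at most*
$$(\log n/\epsilon)^{O(1)}c+\epsilon|T|.$$

**Proof of Theorem 1:** If $\nu^*\le\log^2n$, a single cycle suffices. Otherwise take an optimal fractional packing supported on at most $n$ cycles, and sample each cycle independently with probability equal to its weight. With high probability we get $K\ge\nu^*/2$ cycles that use each vertex at most $N$ times.

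Apply Lemma 1. We are done unless the systems contain at least $K/4$ cycles. Find a feedback vertex set $T_0$ of $D$ with $|T_0|\lesssim K$ [5]. Discard each system of size $k$ that has more than $8k|T_0|/K$ vertices in $T_0$. At least $K/8$ cycles remain. It therefore suffices to find $\gtrsim k$ cycles of congestion two inside each remaining system of size $k$.

Apply Theorem 2, and suppose that it returns $J$, with balanced colourings of cost at least $b\gtrsim k$. Let $T$ consist of $T_0\cap V(J)$ and the marked vertices, so $|T|\lesssim k$. Apply Theorem 3 with $\epsilon=\min\{1/2,\,b/(2|T|)\}$. The resulting Eulerian digraph $H$ has $\lesssim k$ arcs, and its balanced colourings have cost at least some $b'\gtrsim k$.

Every ordering of $V(H)$ has a prefix that defines a balanced colouring, and half of the arcs across this cut point backwards. Thus every feedback arc set of $H$ has at least $b'/2$ arcs.

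Now repeatedly remove a shortest cycle from $H$. Until $b'/4$ arcs have been removed, Seymour's theorem shows that the remainder has a fractional packing of arc-disjoint cycles of value $\gtrsim k$. Since it has $\lesssim k$ arcs, it has a cycle of length $\lesssim1$. We obtain $\gtrsim k$ arc-disjoint cycles of $H$. They expand to arc-disjoint closed trails of $J$, and we choose one cycle from each. □

## 3 Rounding to Congestion Two

Fix a system $\mathcal C$ with union $G$, and write $V=V(G)$. Put $\hat d(X)=d(X)+\phi\mu(X)$. This is the cut function of a weighted graph with one extra vertex, so it is subadditive and satisfies
$$\hat d(X\setminus Y)+\hat d(Y\setminus X)\le\hat d(X)+\hat d(Y).\tag{1}$$

Call a set *$s$-thin* if $\hat d\le s$ on it, and *$s$-fat* if no $s$-thin set contains it. Fatness can be tested by a minimum cut computation. We will use two observations.

- By (S2), every cycle of $\mathcal C$ is $\phi\sigma$-fat.
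- If both $X$ and $V\setminus X$ contain $s$-fat sets, then $d(X)>s/2$. Indeed, (S1) gives $\hat d\le2d$ on the lighter side.

Let $\lambda=\lceil CN\log n\rceil$ for a large constant $C$, and let $\Delta=\lambda^5$.

**Lemma 2.** *In polynomial time we can partition $V$ into connected sets that are $\lambda$-fat and $\Delta$-thin.*

*Proof.* Maintain a partition into connected $\lambda$-thin sets, called atoms, starting with singletons. The adjacency graph of the atoms is connected and has maximum degree at most $\lambda$. It has at least $3\lambda^2$ vertices, since $V$ is $\phi\sigma$-fat. By cutting a spanning tree, divide it into connected groups of between $3\lambda^2$ and $3\lambda^2(\lambda+1)$ atoms. Every group is $\Delta$-thin, so we are done if all groups are $\lambda$-fat.

Otherwise some $\lambda$-thin set $Y$ contains a group. Since atoms are connected, $Y$ splits at most $\lambda$ of them. Consider each split atom $A$ in turn. By (1), one of $Y\setminus A$ and $A\setminus Y$ is $\lambda$-thin, and we shrink $Y$ or $A$ accordingly. Then replace all atoms inside $Y$ by $Y$.

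Finally, break each of the at most $\lambda+1$ altered sets into its components. Each has at most $\lambda$ components, all $\lambda$-thin. Since $\lambda(\lambda+1)<3\lambda^2$, the number of atoms has decreased, and we repeat. □

Call these sets *parts*, and call an arc between different parts a *border arc*. Since $\sigma$ is large, we may assume that each cycle of $\mathcal C$ has more border arcs than any of the polylogarithmic parameters introduced below. Let $\delta^+(X)$ be the set of arcs of $D$ that occur in $G$ and leave $X$, *without* multiplicity. Since $G$ is Eulerian, $d(X)\le2N|\delta^+(X)|$.

The next lemma allows us to prescribe a sparse random family of walks in a circulation.

**Lemma 3.** *Let $\mathcal W$ be a family of directed walks in $G$. Suppose that each walk meets at most $q$ parts and each part meets at most $q$ walks, where $q\lesssim1$. We can sample a subfamily of vertex-disjoint walks, called kept, with these properties.*

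*(a) There is $z\lesssim1$ such that, for every integer $y\ge1$ and any fixed $zy$ walks of $\mathcal W$, the probability that fewer than $y$ of them are kept is at most $n^{-10y}$.*

*(b) With high probability, for every $X\subseteq V$, at most $|\delta^+(X)|$ kept walks start outside $X$ and end in $X$.*

*Proof.* A *run* is a subpath of a cycle of $\mathcal C$ with exactly $L$ border arcs, where $L=\lceil C\Delta^2N\rceil$. Every vertex starts a run and ends a run, and every run meets at least $L/\Delta$ parts. Divide the parts into $\Delta$ classes so that each run meets more than $8N$ parts of each class. A random division has this property, as there are at most $n^3$ runs.

Two parts are *close* if some run meets both. Equal or adjacent parts are close, and each part is close to $O(\Delta L)$ parts. For $W\in\mathcal W$, let $B_0(W)$ be the union of the parts that $W$ meets. Let $B_{i+1}(W)$ be the union of the parts close to a part in $B_i(W)$. These sets are connected.

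Two walks *conflict* if their sets $B_4$ intersect. Choose $Q\lesssim1$ that bounds both the number of conflicts of a walk and the number of sets $B_4(W)$ containing a given vertex. *Select* each walk independently with probability $p=1/(100NQ)$, and keep the selected walks that conflict with no other selected walk.

Each walk is kept with probability at least $p/2$. These events are independent for walks at mutual distance at least three in the conflict graph. The Chernoff bound now gives (a).

*A small family of cuts.* For each integer $c$, define a family $\mathcal X_c$ as follows. Take a class and a nontrivial bipartition of its parts. If some set $X'$ with $d(X')\le2c$ splits none of these parts and induces this bipartition, put one such set in $\mathcal X_c$. By fatness, $\mathcal X_c$ is empty unless $c>\lambda/4$.

To count these sets, contract each part of the class and ignore directions. Any two contracted vertices are joined by more than $\lambda/2$ edge-disjoint paths. All degrees are even, so Lovász's theorem [12] lets us split off every other vertex while preserving these connectivities. Splitting does not increase any cut. A connected graph has $n^{O(a)}$ cuts of size at most $a$ times the minimum [7]. Hence $|\mathcal X_c|\le n^{O(c/\lambda)}$.

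For $X'\in\mathcal X_c$, at most $2cQ$ of the sets $B_4(W)$ contain an arc across $X'$. The probability that at least $c/(8N)$ of these walks are selected is at most
$$(16eNQp)^{c/(8N)}\le2^{-c/(8N)}.$$
By the choice of $\lambda$, with high probability this happens for no $c$ and no $X'$. We deduce (b) from this event.

*A minimal counterexample.* Choose $X$ violating (b) with $f=|\delta^+(X)|$ minimum, and put $c=d(X)\le2Nf$. Let $W$ be a kept walk from outside $X$ into $X$, and write $B_i=B_i(W)$. We claim that $B_4$ contains either two arcs of $\delta^+(X)$, or both a run inside $X$ and a run outside $X$.

Suppose that $B_4$ contains at most one arc of $\delta^+(X)$ and no run inside $X$. A run starting at the end of $W$ leaves $X$ by an arc $a$ within $B_1$. A run starting at any $v\in X\cap B_3$ lies in $B_4$, so it also uses $a$. Therefore $v\in B_2$. It follows that $X\cap B_2$ has no neighbour in the rest of $X$.

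Removing $X\cap B_2$ from $X$ removes $a$ from $\delta^+(X)$ and adds no arc to it. Among the kept walks it affects only $W$. This gives a counterexample with smaller $f$, a contradiction. If instead $B_4$ contains no run outside $X$, argue symmetrically with the complement of $X$ and with runs ending at a vertex. This proves the claim.

The sets $B_4$ of kept walks are disjoint. Hence more than $f/2\ge c/(4N)$ of them contain a run on each side of $X$. The set $X$ splits at most $c$ parts, so at least $c/(8N)$ of these sets contain at most $8N$ split parts. Each such set contains, in every class, a part inside $X$ and a part outside $X$.

Choose a class with at most $c/\Delta$ split parts, and add those parts to $X$. The cut now has size at most $2c$, so some $X'\in\mathcal X_c$ induces the same bipartition of this class. Each of our $c/(8N)$ connected sets contains an arc across $X'$. This contradicts the event above. □

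**Proof of Theorem 2:** We use Lemma 3 twice.

*The first layer.* Apply the lemma to the border arcs, regarded as arcs of $D$. Property (b) is Hoffman's condition for a circulation with capacity one on the arcs occurring in $G$ and lower bound one on the kept arcs. An integral such circulation is a union $M$ of vertex-disjoint cycles. Discard any of them that lie inside a single part.

By (a), with high probability every subpath of a cycle of $\mathcal C$ with $\ell$ border arcs contains an arc of $M$, for some $\ell\lesssim1$. For each cycle of $\mathcal C$, put a mark on one of its vertices in $M$.

We fix an integer $b\gtrsim k$ below. If $M$ has at least $b$ cycles, return them. Assume from now on that it has fewer.

*The second layer.* Deleting the border arcs cuts $M$ into *pieces*, at most $\Delta$ in each part. A *link* is a directed walk that has distinct ends on $M$, uses no arc of $M$, and is the concatenation of at most two subpaths of cycles of $\mathcal C$. It has fewer than $2\ell$ border arcs.

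Two links are equivalent if they start in the same piece, end in the same piece, and have the same sequence of border arcs. Equivalent links meet the same parts. Let $\mathcal W$ contain one link from each equivalence class.

Consider the links meeting a given part. There are $O(\Delta\ell)$ choices for the part where their two subpaths join, then $O(\Delta^2\ell^2)$ choices for their border arcs, and at most $\Delta^2$ choices for their end pieces. Thus Lemma 3 applies to $\mathcal W$ with some $q\lesssim1$.

Shorten the kept links to paths. By (b) and the max-flow min-cut theorem, there are arc-disjoint paths in $D$, using only arcs of $G$, from their ends to their starts in some pairing. Let $J$ be the sum of $M$, the shortened links and these return paths. It is Eulerian. The links are disjoint and avoid the arcs of $M$, so $J$ uses every arc at most twice.

*Balanced colourings.* There are at most $n^{2b}$ colourings of $M$ of cost less than $b$, because each is determined by its bichromatic arcs and one colour per cycle. Fix such a colouring that is balanced. Call a part *dirty* if it contains an end of a bichromatic arc of $M$, or meets a link whose ends have different colours. Call the other parts *clean*, and let $x$ be the number of dirty parts.

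Let $v\notin V(M)$ lie in a clean part. Follow any cycle of $\mathcal C$ backwards from $v$, and any cycle forwards from $v$, until each first meets $M$. If the two ends are distinct, this gives a link. So all the vertices of $M$ reached in this way have one colour, which we give to $v$.

An arc $uv$ with both ends in clean parts is now monochromatic. This is immediate if $uv$ belongs to $M$. Otherwise, extend it in both directions along its cycle until it meets $M$, and use the same argument.

Let $X$ be the set of red vertices in clean parts. Then $d(X)\le\Delta x$. At most $\Delta x$ cycles of $\mathcal C$ meet dirty parts, and every other cycle has the colour of its mark throughout. By (S1),
$$\Delta x\ge\phi(k/3-\Delta x),\qquad\text{so}\qquad x\ge\phi k/(6\Delta).$$

At most $2b$ parts contain an end of a bichromatic arc of $M$. At most $2bq^2$ further parts meet a link that meets one of these. Every other dirty part meets a link whose end pieces are monochromatic and of different colours. Therefore at least $(x-4bq^2)/q$ members of $\mathcal W$ have ends of different colours.

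Choose $b\gtrsim k$ so that this number is at least $zb$. By (a), at least $b$ of these links are kept, except with probability $n^{-10b}$. Each kept one contributes a different bichromatic arc to any extension of the colouring to $J$. A union bound shows that, with high probability, every balanced colouring of $J$ has cost at least $b$. □

## 4 Sparsifying an Eulerian Digraph

A *network* of width $m$ is an acyclic digraph with $m$ sources and $m$ sinks, all of degree one, whose other (*inner*) vertices have in-degree and out-degree two. To *wire* a network is to retain some inner vertices, called *joints*, and split off the others. The resulting arcs are *wires*.

Both lemmas below use augmenting paths. We repeatedly use the fact that an augmentation never enlarges the set reachable from the unused sources in the residual graph.

Fix a topological order of the inner vertices of a network $\Gamma$. Let $\Gamma_t$ be the network formed by the sources and the first $t$ inner vertices, with a sink at the end of each arc leaving this set.

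**Lemma 4.** *Suppose that the sources of $\Gamma$ are partitioned into cells, apart from $u$ loose sources. We can compute integers $0=M_0\le M_1\le\cdots$ and, for each $t$, the following objects in $\Gamma_t$.*

*(a) A family of $2M_t$ arc-disjoint paths from sources, ending in pairs at $M_t$ inner vertices, such that the two paths of a pair start in different cells.*

*(b) Disjoint vertex sets, called boxes, one for each cell. The sources in a box are exactly those of its cell, and $\sum_X d(X)\le4M_t+u$, where the sum is over the boxes.*

*Proof.* Each cell $i$ maintains a flow of unit arc capacities from its sources. Let $X_i$ be the set of sources and processed vertices reachable from its unused sources in the residual graph of that flow.

Process the inner vertices in order. Suppose that the next vertex $v$ has one in-neighbour in $X_i$ and the other in $X_j$, with $i\ne j$. Augment both flows to $v$ and increase the counter. Then $v$ belongs to none of the reachable sets. In every other case $v$ joins at most one of them.

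A set $X_i$ never regains a vertex, so each vertex ever belongs to at most one set. Flow $i$ uses only arcs whose tails have belonged to $X_i$. Hence the flows are arc-disjoint, which proves (a).

Form the box of cell $i$ by adding to $X_i$ its used sources, and then each sink whose predecessor is in the box. Every arc leaving the box carries flow $i$, and no entering arc does. Thus $\sum d^+(X)=2M_t$. The difference $d^-(X)-d^+(X)$ is the number of sinks in $X$ minus the number of sources in $X$. These differences sum to at most $u$. □

**Lemma 5.** *Consider a network whose sources are either old or new, with $s$ new sources, and in which some sinks are special. Suppose that every vertex set $Z$ with no old source contains at most $d(Z)$ new sources and special sinks in total. For every integer $\Lambda\ge2$, we can find a wiring with at most $s$ joints such that:*

*(a) all but $s/\Lambda$ special sinks are reached from old sources by wire-disjoint directed paths;*

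*(b) each component has one old source and at most $2\Lambda^3$ new sources, except for at most $s/\Lambda$ components that are single wires.*

*Proof.* By flow conservation, the hypothesis implies that a set $Z$ with no old source contains at most $d^-(Z)$ special sinks. By Menger's theorem, the network decomposes into source–sink paths such that every special sink is reached from an old source. Call these the *planned* paths.

We maintain a flow from the new sources, together with a set of *fixed* arcs that the flow may not use. Arcs that are neither fixed nor used by the flow are *free*. A vertex is *live* if it is reachable from an unused new source, going forwards on free arcs and backwards on flow arcs. The live set will only shrink.

In each round we scan the vertices in topological order and extend certain paths, called *strands*, fixing their arcs as we go. Whenever a strand reaches a live inner vertex $v$, we augment the flow to $v$ and make $v$ a joint. One entering arc of $v$ is then fixed and the other carries flow, so no leaving arc carries flow. In particular $v$ is no longer live.

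- In round one, a strand starts at every old source and follows its planned path. It stops at a sink or at its $\Lambda$th joint. Its next arc is always free, because in this round the flow uses only scanned vertices.
- In each later round, a strand starts on every free arc leaving a joint of the previous round. It follows free arcs and stops at a sink or at its first joint. Conservation guarantees a free continuation at each inner vertex that is not live. It cannot reach an existing joint, whose entering arcs are both in use.

Let $u_i$ be the number of unused new sources after round $i$, with $u_0=s$, and let $Z$ be the live set at that time. It contains no old source, no joint, and no end of a fixed arc. All arcs leaving $Z$ carry flow, and no entering arc does. So $d^+(Z)$ equals the number of used new sources in $Z$, and the hypothesis gives $u_i\le d^-(Z)$.

The arcs entering $Z$ are free. The free arcs decompose into paths starting at unused new sources or at joints of round $i$, and none of these paths can leave $Z$. Hence
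$$u_i\le d^-(Z)\le2(u_{i-1}-u_i),\qquad\text{so}\qquad u_i\le\tfrac23u_{i-1}.$$
After $j=\lceil\log_{3/2}\Lambda\rceil$ rounds we have $u_j\le s/\Lambda$.

Wire the network along the strands, the flow paths and the free paths. Each joint receives one wire from a new source, and one from an old source or an earlier joint. A component with an old source therefore has at most $\Lambda2^j\le2\Lambda^3$ new sources. The other components are the wires from unused new sources. This proves (b). At most $s/\Lambda$ strands stop early in round one, which proves (a). □

We also need two facts about probability distributions. Distance means total variation distance.

**Fact 1:** Let $0<\gamma<1$. From any $m\le2n$ distributions we can set aside at most $\gamma m$, and partition the rest into cells of diameter at most $1/4$ at mutual distance $\Omega(\gamma/\log n)$.

To see this, grow a ball in steps of the required distance until one more step would multiply its population by at most $1+\gamma$. Make the ball a cell, set aside the next layer, and repeat.

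**Fact 2:** Let $P,P'$ be at distance $\rho$, and let $0\le\eta\le1/2$. Replacing them by $(1-\eta)P+\eta P'$ and $(1-\eta)P'+\eta P$ increases their total entropy by at least $2\eta\rho^2$.

For $\eta=1/2$ this follows from Pinsker's inequality, and the general case follows by concavity. We call this operation *$\eta$-mixing*.

**Proof of Theorem 3:** Suppress the vertices of in-degree one outside $T$, and detach the vertices of $T$ into sources and sinks. This gives a network of width $m_0\le2|T|$. We wire it recursively, and then reassemble $T$ to obtain $H$.

During the recursion we subdivide arcs to separate subnetworks. We call all their sources and sinks *posts*. Each source $x$ of a current network carries two distributions $\alpha_x,\beta_x$ on the posts. Initially both are the point mass $\mathbf 1_x$. Distributions travel forwards along the wires, one pair on each wire.

Put $\eta=1/(32(1+\log_2m_0))$. We choose $\delta\le1/12$ and an integer $\Lambda$ at the end.

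*The construction.* A *step* on a network $\Gamma$ of width $m\ge1$ proceeds as follows.

1. Use Fact 1 to form $\alpha$-cells with $\gamma=1/12$ and $\beta$-cells with $\gamma=\delta$. The sources set aside are loose. Then replace every $\alpha_x$ by $(1-1/\Lambda)\alpha_x+\mathbf 1_x/\Lambda$.

2. Run Lemma 4 for both partitions, obtaining counters $M^\alpha_t$ and $M^\beta_t$. Take the largest $t$ with $M^\alpha_t\le m/12$ and $M^\beta_t\le\delta m$. The step is *last* if $\Gamma_t=\Gamma$. Otherwise call the next inner vertex the *pivot*, make it a joint, and put posts on its leaving arcs. The step is then *real* if $M^\alpha_{t+1}>m/12$, and *virtual* if not.

3. In a real step, reset every $\beta_x$ to $\mathbf 1_x$. Wire $\Gamma_{t+1}$ so that the paths of Lemma 4(a) for the $\alpha$-cells are preserved and their meeting vertices are the joints. The pivot is one of these vertices. At each joint, $\tfrac12$-mix the two arriving $\alpha$-distributions.

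4. In a virtual step, Lemma 4(a) gives more than $\delta m$ pairs of sources from different $\beta$-cells. Apply $\eta$-mixing to the $\beta$-distributions of each pair. These *virtual pairs* impose no condition on the wiring.

5. In a virtual or last step, wire $\Gamma_t$ by means of its $\alpha$-boxes, as described below.

6. Unless the step is last, continue with the network that remains after $\Gamma_{t+1}$. It again has width $m$.

For item 5, shrink each $\alpha$-box to a subset that contains its cell and minimizes $d$. Put a post on each arc entering or leaving a box, using two posts if the arc joins two boxes. Each box becomes a network. Its old sources are its cell, its new sources are the posts on entering arcs, and its special sinks are the posts on leaving arcs.

By minimality, any subset of a box that avoids its cell has at least as many arcs to the rest of the box as to the outside. This gives the hypothesis of Lemma 5, which we use to wire the box. The boxes have at most $m$ new sources in total.

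Send the distributions along the paths of Lemma 5(a), pairing the other wires at joints arbitrarily. At each of the at most $m/\Lambda$ exceptional special sinks, install point masses and discard whatever arrives there later.

The rest of $\Gamma_t$ is a network whose sources are the loose sources and the special sinks. Its width is at most $4m/12+2m/12=m/2$, and all its source distributions are now known. Wire it recursively. The distributions at the sinks of $\Gamma_t$ are then known as well.

Every step that is not last has its own pivot, and the recursion has at most $1+\log_2m_0$ levels. So the construction takes polynomial time and creates polynomially many posts. In particular, every distribution has entropy at most some $h=O(\log n)$.

*The size of $H$.* Let $R_r,R_v,R_\ell$ be the sums of the widths of the real, virtual and last steps, and let $R$ be their total. There are $O(R)$ joints.

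The total $\alpha$-entropy starts at zero and ends at most $m_0h$. Item 1 loses at most $hR/\Lambda$ in total, and so do the discarded distributions. By Facts 1 and 2, a real step gains $\Omega(m/\log^2n)$. Here we use that item 1 changes distances by at most $2/\Lambda$, which will be negligible.

For the $\beta$-entropy, resets lose at most $hR_r$ and discards lose at most $hR/\Lambda$. A virtual step gains $\Omega(\eta\delta^3m/\log^2n)$. Consequently
$$R_r\le A(m_0+R/\Lambda),\qquad R_v\le B(m_0+R_r+R/\Lambda),$$
where $A=\Theta(\log^3n)$ and $B=\Theta(\delta^{-3}\log^4n)$.

Each recursive call has one last step, so $R_\ell\le m_0+(R_v+R_\ell)/2$. Together these inequalities give $R\le7AB(m_0+R/\Lambda)$. For $\Lambda\ge14AB$ we conclude that
$$R\le14ABm_0,\qquad R_r\le2Am_0.\tag{2}$$
Note that $A$ does not depend on $\delta$.

*Errors of the distributions.* Fix a colouring of $H$ of cost $c$, and extend it to the posts at no extra cost. The *error* of a distribution at a vertex is its mass on posts of the opposite colour. Initially all errors are zero.

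Travelling along a wire increases an error only if the wire is bichromatic, and then by at most one. Mixing at a joint preserves the total error, and discarding does not increase it. Item 1 removes a $1/\Lambda$ fraction of each $\alpha$-error, while a reset removes the whole $\beta$-error. A virtual pair adds at most $2\eta$ to the total, and adds nothing if its sources have the same colour.

Let $\kappa$ be the number of virtual pairs whose sources have different colours. Measuring errors at the start of each step, we obtain
$$\sum_{\text{all steps}}\sum_x\operatorname{err}(\alpha_x)\le\Lambda c,\qquad
\sum_{\text{real steps}}\sum_x\operatorname{err}(\beta_x)\le c+2\eta\kappa.\tag{3}$$

*Colouring $J$.* We colour the subdivided network, before any splitting. Posts and pivots keep their colours. In a virtual or last step we use the $\alpha$-boxes of item 5. In a real step we use the $\beta$-boxes of $\Gamma_t$ from Lemma 4(b), and we colour the inner vertices outside them red.

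For each box, take one distribution of its cell and choose a colour that has mass at least $1/2$ under it. Give this colour to all inner vertices of the box. Call a post of the box *wrong* if it has the other colour. Since cells have diameter at most $1/4$, a wrong source in the cell has error at least $1/4$.

Let $y$ be the cost of this colouring. The arcs at pivots contribute at most $c$.

In an $\alpha$-box, every bichromatic arc has a wrong post as an end. The component of that post in the wiring of the box has a wrong old source, contains a bichromatic wire, or is exceptional in Lemma 5(b). By (3), the $\alpha$-boxes contribute $O(\Lambda^4c)+2R/\Lambda$ in total.

In a real step, at most $5\delta m$ arcs cross the boundary of a box. Every other bichromatic arc ends at a wrong post or at a post outside the boxes. Decompose $\Gamma_t$ along its wires into $m$ source–sink paths. At most $6\delta m$ of them start at a loose source or cross a boundary. Any other path has a wrong end only if its source is wrong or it contains a bichromatic wire. By (3), the real steps contribute at most
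$$17\delta R_r+8(c+2\eta\kappa)+2c.$$

It remains to bound $\kappa$. If the sources of a virtual pair have different colours, then one of its two paths contains a bichromatic arc of our new colouring. The paths of one step are arc-disjoint, and each arc belongs to $\Gamma_{t+1}$ for at most one step on each level of the recursion. Hence $\kappa\le(1+\log_2m_0)y$, and so $16\eta\kappa\le y/2$. Moving this term to the left gives
$$y\le O(\Lambda^4c)+4R/\Lambda+34\delta R_r.$$

Choose $\delta=\epsilon/(300A)$ and $\Lambda=\lceil300AB/\epsilon\rceil$. By (2), the last two terms total at most $\epsilon|T|$. Removing the subdivisions and restoring the suppressed vertices gives the required colouring of $J$ at no greater cost. The size bound also follows from (2). □

## 5 Feedback Vertex Sets

**Theorem 4.** *There is a constant $C$ such that, for every $k\ge2$, every digraph has either $k$ cycles of congestion two or a feedback vertex set of size $O(k\log^Ck)$.*

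*Proof.* Let $T$ be a minimum feedback vertex set of $D$, and assume that $t=|T|$ is large. We show that $\nu_2(D)\ge t/\log^{O(1)}t$. To do so, we reduce to digraphs with $t^{O(1)}$ vertices.

*Decomposition.* Put $\psi=1/(4\log_2t)$. Suppose that a current induced subgraph has a vertex partition $V_1,Z,V_2$ with no arc from $V_1$ to $V_2$, and with
$$|Z|<\psi\min_i|T\cap(V_i\cup Z)|.$$
Replace this subgraph by $D[V_1]$ and $D[V_2]$. Since $|Z|\le2\psi\min_i|T\cap V_i|$, charging to the smaller side shows that at most $t/2$ vertices are deleted in total. So the final subgraphs $D'$ satisfy $\sum\tau(D')\ge t/2$.

Fix one of them, and put $T'=T\cap V(D')$. It suffices to prove that $\nu_2(D')\ge\tau(D')/\log^{O(1)}t$. This is trivial if $|T'|$ is bounded. Otherwise, since no further partition exists, the max-flow min-cut theorem applies: any two disjoint subsets of $T'$ of equal size are joined bijectively by directed paths with vertex congestion $\lceil1/\psi\rceil$.

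In the cut-matching game [9], one player proposes $O(\log^2t)$ bisections of a set, and the other answers each with a perfect matching across it. The first player can force the union of the matchings to have edge expansion $\Omega(1)$. Play this game on $T'$, omitting one vertex if $|T'|$ is odd. As in [2], answer each bisection by routing paths in both directions.

The union of these paths is an Eulerian digraph $G$ with in-degrees at most $N'=O(\log^3t)$. Every cut of $G$ that bisects $T'$ has $\Omega(|T'|)$ arcs.

*Few vertices determine the cuts.* Detach $T'$ in $G$ to get an acyclic digraph with $m\le N'|T'|$ sources and $m$ sinks. Decompose it into $m$ paths, and list its inner vertices $v_1,v_2,\dots$ in topological order.

Let $\mathcal A_j$ be the set of complex $m\times m$ matrices that are arbitrary on the block indexed by the paths through $v_j$ and agree with the identity elsewhere. Let $\mathcal V_j$ be the Zariski closure of $\mathcal A_1\cdots\mathcal A_j$. For a generic matrix in the last of these varieties, the rank of a submatrix is the maximum number of arc-disjoint paths between the corresponding sources and sinks. This is the standard linear representation of path systems [14], applied to the line digraph.

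The varieties $\mathcal V_j$ are irreducible and increasing, so $\mathcal V_j\ne\mathcal V_{j-1}$ for at most $m^2$ indices. Call the corresponding vertices *essential*.

Consider a maximal interval of inessential vertices and a component of the subgraph it induces. The current variety is preserved by right multiplication by each $\mathcal A_j$ of the interval. It is therefore invariant under every permutation of the paths meeting the component.

Replace the component by any paths joining its entering arcs bijectively to its leaving arcs, and treat these paths as wires that cannot be switched. By induction along the order, doing so in every component of every interval leaves the final variety unchanged. Thus all maximum flows between sets of sources and sinks are unchanged.

For a fixed colouring of the sources and sinks, conservation determines $d^+-d^-$ on the red set. Hence the minimum undirected cuts are unchanged too. After reassembling $T'$, we have an Eulerian digraph $G'$ in which every cut bisecting $T'$ still has $\Omega(|T'|)$ arcs. As in Section 2, every feedback arc set of $G'$ has size $\Omega(|T'|)$.

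*Few mergings.* We now choose the replacement paths. The flow through a component has vertex congestion at most $N'$. By total unimodularity it is the sum of $N'$ families of vertex-disjoint paths, of sizes $c_i$ with $\sum c_i\le m$.

Han [6, Theorem 2.1 and Lemma 2.7] proved that, in an acyclic digraph, families of arc-disjoint paths of sizes $c_i$ can be rechosen, each with the same sets of initial and final vertices, so that paths merge at most $\sum_{i<j}c_ic_j(c_i+c_j)/2$ times. Apply this inside each component, after replacing vertices by arcs. We obtain replacement paths with congestion at most $N'$ and at most $m^3$ mergings.

Let $D''\subseteq D'$ be the union of the paths representing the arcs of $G'$. It has $m^{O(1)}$ vertices of in-degree greater than one, and all its in-degrees and out-degrees lie between $1$ and $N'$. Suppressing the vertices outside $T'$ of in-degree and out-degree one therefore leaves $t^{O(1)}$ vertices.

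A feedback vertex set $Z$ of $D''$ gives a feedback arc set of $G'$ of size at most $N'|Z|$. Hence $\tau(D'')=\Omega(|T'|/N')$. Seymour's theorem and Theorem 1 now give
$$\nu_2(D')\ge\nu_2(D'')\ge|T'|/\log^{O(1)}t\ge\tau(D')/\log^{O(1)}t.$$
Summing over the disjoint subgraphs $D'$ completes the proof. □

A family of congestion two contains each cycle at most twice. Theorems 1 and 4 therefore remain true if the cycles are required to be distinct.
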